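# Memory, Time and Secrecy in Non-Stationary Streaming PCA with Reactive Drift

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study streaming PCA in the Gaussian spiked covariance model when a rank-$k$ signal in $\mathbb R^p$ drifts slowly and the drift may react to past samples. Let $\varepsilon$ be the known lower-bound rate for drift that is fixed in advance, let $\beta$ be the signal-to-noise ratio, and put $K=p\varepsilon^6/(1+\beta)^3$. For $p\ge 2k$ and $\varepsilon\le1$, we prove that every algorithm with $S$ bits of memory and $r$ secret random bits has constant error on horizons up to $e^{\Omega(K)}$, unless $2^rS=\Omega(pK)$. The near-linear-memory guarantee of the noisy power method therefore does not extend to reactive drift for any algorithm without a secret. We also give algorithms with error $O(\varepsilon)$ that match the bound in memory, in $\log T$ for horizon $T$, and in the number $2^r$ of keys, up to logarithms and a factor $k$ in the number of keys. They require known parameters, a well-conditioned signal, $\varepsilon$ below a constant, and $(1+\beta)k\lesssim p$ up to a logarithm.

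## 1 Introduction

Bienstock, Shukla and Yun (2019) introduced non-stationary streaming PCA. Samples come from a spiked covariance model with spectral gap $\delta$ and noise variance $\sigma^2$. The covariance changes by at most $\gamma$ per step, and the task is to estimate the principal subspace at the last step $T$. They proved that the error levels off at order $\gamma^{1/3}$ and that the noisy power method reaches this level. Bienstock, Jeong, Shukla and Yun (2022) sharpened the lower bound to order $\min\{1,\varepsilon\}$, where

$$\varepsilon=\Big(\frac{\gamma}{\delta}\cdot\frac{p\sigma^2(\sigma^2+\delta)}{\delta^2}\Big)^{1/3}.$$

In both papers the sequence of covariances is fixed before any sample is drawn. Their motivating applications, markets and attacks on power grids, involve systems that respond to what has been observed. We keep the Gaussian samples, the gap and the speed limit, and let each covariance depend on the earlier samples. We call this *reactive drift*.

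A reactive drift can reconstruct the state of any algorithm that has no secret. We show that it can then cancel whatever a small memory has learned, using motions far too slow to hide the signal from a large memory.

### 1.1 Our Contributions

Let $\beta=\delta/\sigma^2$ and $K=p\varepsilon^6/(1+\beta)^3$.

- **Lower bound.** Suppose $p\ge2k$, $\varepsilon\le1$ and $2^rS\le cpK$. Against any algorithm with $S$ bits of memory and $r$ secret bits, some reactive drift forces squared error at least $1-\varepsilon^6/4$, with probability at least $1-CTe^{-cK}$ (Theorem 2.1). This holds at every signal-to-noise ratio.

- **Matching algorithms.** Under the conditions listed in the abstract, error $O(\varepsilon)$ can be obtained with more memory, with more time, or with a secret key (Theorem 3.1). For fixed $k$, given near-linear memory and a horizon somewhat longer than $\delta/\gamma$, the boundary between failure and the optimal rate is
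$$2^rS/p+\log T\approx K$$
up to logarithmic factors (Corollary 3.1). Each secret bit is thus worth a doubling of the memory.

For example, take $k=1$, $\delta=\sigma^2$ and $\gamma/\delta=p^{-5/4}$, so that $\varepsilon\asymp p^{-1/12}$. If the drift is fixed in advance, near-linear memory and polynomially many samples give error $\tilde O(\varepsilon)$. Under reactive drift, the following are necessary for error below $1/2$ and sufficient for error $O(\varepsilon)$.

| Restriction | Requirement |
|---|---|
| No secret, polynomial horizon | $\tilde\Theta(p^{3/2})$ bits of memory |
| No secret, $\tilde O(p)$ bits of memory | $\exp(\Theta(\sqrt p))$ samples |
| $\tilde O(p)$ bits of memory, polynomial horizon | $(\frac12+o(1))\log_2p$ secret bits |

### 1.2 Comparison with existing work

The lower bounds of Bienstock et al. (2019, 2022) do not depend on memory, and in their model little more can be true. The noisy power method stores $O(pk)$ numbers and has error $\tilde O(\varepsilon)$ when the signal is well conditioned and $\sigma^2\lesssim\delta\lesssim p\sigma^2/k$.

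Their analysis of matrix products handles the initial phase, in which drift can outweigh the progress of a single iteration. It uses the independence of the random start from the data. Theorem 2.1 shows that no other algorithm or analysis can do without some independent randomness, and it bounds the amount. Without a secret, an iteration-by-iteration argument in the style of Hardt and Price (2014) turns out to be optimal up to logarithms.

In online PCA with arbitrary gains, Buzaglo, Garber, Hazan and Shamir (2026) obtain nearly optimal regret in linear memory against an oblivious adversary. They note that an adversary who sees the iterate defeats Oja's algorithm, and they list adaptive adversaries as an open direction. Price and Xun (2024) prove space lower bounds for PCA of worst-case data sets. Our adversary cannot choose or alter a sample. It can only rotate the covariance slowly.

### 1.3 Other Related Work

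The block power method for the stationary spiked model was analyzed by Mitliagkas, Caramanis and Jain (2013). Adaptive inputs to streaming algorithms were studied by Hardt and Woodruff (2013) and Ben-Eliezer et al. (2020), and Kaplan et al. (2021) separated them from oblivious inputs. Our case $r=0$ gives the adversary the same information as the white-box model of Ajtai et al. (2022).

Memory lower bounds for independent samples include Raz (2016), Dagan and Shamir (2018), Dudeja and Hsu (2022) and Garg et al. (2026). Our alternative between large memory and exponentially many samples resembles Raz's theorem on parity learning. Here, however, the problem with independent samples is easy.

### 1.4 Notation and preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $s_i$ for the $i$-th largest singular value. The letters $c,C$ denote positive absolute constants that may change between lines. The distance $d$ between two $k$-dimensional subspaces is the spectral norm of the difference of their projectors.

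The samples are
$$x_t=A_tz_t+\sigma w_t,\qquad z_t\sim\mathcal N(0,I_k),\quad w_t\sim\mathcal N(0,I_p),$$
with $z_t,w_t$ independent of each other and of the past. The matrix $\Sigma_t=A_tA_t^\top$ has $k$ nonzero eigenvalues, all in $[\delta,2\delta]$, and $\|\Sigma_t-\Sigma_{t-1}\|\le\gamma$, where $0<\gamma<\delta$. These constraints hold surely. Put
$$\beta=\frac\delta{\sigma^2},\quad b=1+\beta,\quad\rho=\frac\gamma\delta,\quad\omega=\log\frac p\rho,\quad\text{so that}\quad\varepsilon^3=\frac{\rho pb}{\beta^2},\quad K=\frac{\rho^2p^3}{\beta^4b}.$$
We rescale to $\sigma=1$ and set $A_0=A_1$. Let $P_t$ project onto the range of $A_t$. Since $(I-P_s)P_t=(I-P_s)(\Sigma_t-\Sigma_s)\Sigma_t^+$, we have $\|P_t-P_s\|\le|t-s|\rho$.

An **$(S,r)$-algorithm** draws a uniform key $\kappa\in\{0,1\}^r$ and keeps a state in $\{0,1\}^S$. The initial state may depend on the key and on public coins. Each new state is a measurable function of $t$, the key, the old state, $x_t$ and fresh public coins. The output $\hat U$ is a $k$-dimensional subspace determined by the key and the final state. These functions may depend on $p,k,\sigma,\delta,\gamma,T$, and neither their description nor their evaluation is charged.

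A **reactive drift** chooses $A_t$ from the earlier samples, the earlier public coins and its own randomness. It knows the algorithm but not the key.

## 2 Lower Bound

**Theorem 2.1 (Lower bound).** *Let $p\ge2k$, $\varepsilon\le1$ and $2^rS\le cpK$. For every $T$ and every $(S,r)$-algorithm there is a reactive drift under which*
$$\mathbb P\big(d(\hat U,A_T)^2\ge1-\varepsilon^6/4\big)\ \ge\ 1-CTe^{-cK}.$$

The drift works in blocks. After each block it selects a nearby direction that is *exactly* independent of the algorithm's state, and it moves there during the next block. The motion itself reveals information, and the proof shows that the following motion can erase this too.

Only one direction moves. Let $q=p-k+1\ge p/2$ and $A_t=\sqrt\beta\,[e_1,\dots,e_{k-1},u_t]$, where $u_t$ lies on the unit sphere $\mathbb S^{q-1}$ of the last $q$ coordinates. Let $\mu$ be the uniform measure on this sphere, and let $B^\eta$ be the closed geodesic $\eta$-neighbourhood of a set $B$. Put
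$$h=c_2K,\qquad\eta=C_1\sqrt{bh/q},\qquad n=\lfloor c_1q/\beta^2\rfloor,$$
and call a Borel set $B$ **small** if $\mu(B)\le e^{-32bh}$.

Choose $C_1$ large, then $c_1=\min\{1/625,1/(4C_1^2)\}$, and then $c_2$ small. The theorem is vacuous for bounded $K$, so we assume $K$ is large. Since $K\le p/b^3$, the numbers $h,q,n$ are then large too. Lemma A.1 gives the first property below, and substitution gives the others.

- **P1.** Every closed set $B$ that is not small has $\mu(B^\eta)\ge1-e^{-h}$. For each unit vector $y$, the set $\{u:|\langle u,y\rangle|\ge\eta\}$ is small.
- **P2.** $\beta^2\eta^2/b\le1/4$ and $2n\beta^2\eta^2/b\le h/2$.
- **P3.** $\eta/n\le\rho$, $\ \eta^2\le\varepsilon^6/4$ and $h\le q/(1250b^2)$.

The proof uses Lemmas 2.1 and 2.2, which are stated after it.

**Proof of Theorem 2.1.** Divide time into $J\le T$ blocks of length $n$, except that the first may be shorter. Run the algorithm with all $2^r$ keys on the same samples and public coins. Let $\mathbf m_j$ be the list of states after block $j$. The drift can compute $\mathbf m_j$, which takes at most $2^{2^rS}\le e^{c_0qh/2}$ values, with $c_0$ as in Lemma A.1.

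We first construct a process that is allowed to jump. It has targets $v_1,\dots,v_J$ and satisfies the following invariant.

> The target $v_j$ has law $\mu$ and is independent of $\mathbf m_{j-1}$. The target and all the $u_t$ of block $j$ are chosen before that block begins. These $u_t$ lie within distance $\eta$ of $v_j$, and the last one equals $v_j$.

For $j=1$, draw $v_1\sim\mu$ and keep $u_t=v_1$. Now suppose the invariant holds for $j$.

*Step 1: the state cannot place the target in a small set.* We claim that, for any small sets $B_{\mathbf m}$,
$$\mathbb P(v_j\in B_{\mathbf m_j})\le Ce^{-h/4}.\tag{1}$$
Let $X$ collect the last $q$ coordinates of the samples in block $j$. Let $\mathbb P^\circ$ be the law obtained by drawing these with $v_j$ in place of every $u_t$ and leaving everything earlier unchanged. By Lemma 2.2 and P2,
$$\mathbb E^\circ(d\mathbb P/d\mathbb P^\circ)^2\le\exp(2n\beta^2\eta^2/b)\le e^{h/2}.$$

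The list $\mathbf m_j$ is a function of $X$, of $\mathbf m_{j-1}$, and of the public coins and first $k-1$ coordinates in block $j$. Under $\mathbb P^\circ$, the arguments other than $X$ are jointly independent of $(v_j,X)$. Hence the conditional law of $v_j$ given $(X,\mathbf m_j)$ is the posterior $\pi_X$ of Lemma 2.1, and
$$\mathbb P^\circ(v_j\in B_{\mathbf m_j})\le\mathbb E^\circ\max_{\mathbf m}\pi_X(B_{\mathbf m})\le Ce^{-h}.$$
Cauchy–Schwarz gives (1).

*Step 2: the next target.* Let $\nu_{\mathbf m}$ be the law of $v_j$ given $\mathbf m_j=\mathbf m$ under $\mathbb P$. Put $g(\mathbf m)=\sup_{B\text{ small}}\nu_{\mathbf m}(B)$. By (1), $\mathbb Eg(\mathbf m_j)\le Ce^{-h/4}$. Every closed set $B$ satisfies
$$\nu_{\mathbf m}(B)\le\mu(B^\eta)+g(\mathbf m)+e^{-h},$$
by definition if $B$ is small and by P1 otherwise. Lemma A.2 couples $\nu_{\mathbf m}$ with $\mu$ so that the two points are more than $\eta$ apart with probability at most $g(\mathbf m)+e^{-h}$.

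Given $(\mathbf m_j,v_j)$, draw $v_{j+1}$ from this coupling. Its law given $\mathbf m_j=\mathbf m$ is $\mu$ for every $\mathbf m$, so it is independent of $\mathbf m_j$. If it is within $\eta$ of $v_j$, move to it along a geodesic in $n$ equal steps. Otherwise jump to it at once. In both cases the invariant holds for $j+1$.

*Step 3: removing the jumps.* Without a jump, $\|\Sigma_t-\Sigma_{t-1}\|\le\beta\eta/n\le\gamma$ by P3. The actual drift follows this process, except that it stops moving for good when a jump is first called for. The two agree except with probability $CJe^{-h/4}$.

Fix a key. The output contains a unit vector $y=y(\mathbf m_J)$ orthogonal to $e_1,\dots,e_{k-1}$. By P1 and (1), $|\langle y,v_J\rangle|<\eta$ except with probability $Ce^{-h/4}$. If there was also no jump, then
$$d(\hat U,A_T)^2\ge|(I-P_T)y|^2\ge1-\eta^2\ge1-\varepsilon^6/4.$$
Averaging over the key finishes the proof. $\square$

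**Lemma 2.1 (Posterior mass of small sets).** *Let $v\sim\mu$. Given $v$, let $X$ have at most $n$ independent columns with law $\mathcal N(0,I_q+\beta vv^\top)$. Let $\pi_X$ be the law of $v$ given $X$. For any family $\mathcal B$ of at most $e^{c_0qh/2}$ small sets,*
$$\mathbb E\max_{B\in\mathcal B}\pi_X(B)\le Ce^{-h}.$$

**Proof sketch.** A slight rotation of $X$ cannot greatly increase the posterior mass of a set. By concentration on the rotation group, a fixed small set receives substantial mass with probability only $e^{-\Omega(qh)}$. The factor $q$ in this exponent pays for a union bound over all memory states. The full proof is in Appendix A.2.

**Lemma 2.2 (Information revealed by a motion).** *Let $\varphi_u$ be the density of $\mathcal N(0,I_q+\beta uu^\top)$. If the unit vectors $u,v$ are within distance $\eta$, then $\int\varphi_u^2/\varphi_v\le\exp(2\beta^2\eta^2/b)$.*

## 3 Streaming PCA under Reactive Drift

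For a block of samples $x_{s+1},\dots,x_{s+n}$, where the length $n$ now varies, write
$$N=\frac1{n\beta}\sum_{t=s+1}^{s+n}(x_tx_t^\top-I).$$
A product $NQ$ can be accumulated one sample at a time. Let $\mathrm{orth}(Y)$ be an orthonormal matrix of the same size as $Y$ whose span contains that of $Y$. Put $\bar K=K+k+\omega$ and
$$\ell=\lceil C_*\bar K\rceil,\quad\lambda=4\ell,\quad L=C_2\ell,\quad\theta_0=c_3\sqrt{b\ell/p},\quad n(\theta)=\Big\lceil\frac{Dp(1+\beta\theta^2)}{\beta^2}\Big\rceil.$$
The constants are chosen in this order: a large integer $C_2$, a small $c_3$, a large $D$, a large $C_*$, and the small $c$ of Theorem 3.1. A block of length $n(1)$ is called **long**.

**Algorithm 1 (Restarted power method).** The inputs are a number $m$ of seed samples and a number $E$ of epochs. The run is timed to end at step $T$.

1. Let $U$ be any orthonormal $p\times k$ matrix.
2. Repeat $E$ times:
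   - *Seed.* Read $m$ samples as the columns of $X_0$, and set $Q\leftarrow\mathrm{orth}[U,X_0]$.
   - *Search.* For $\theta=\theta_0,2\theta_0,4\theta_0,\dots$ while $\theta\le1/16$, read $n(\theta)$ samples and set $Q\leftarrow\mathrm{orth}(NQ)$.
   - *Compress.* Read a long block. Set $U\leftarrow QW$, where $W$ holds the top $k$ eigenvectors of $Q^\top NQ$.
3. *Finish.* Read $\lceil\varepsilon/\rho\rceil$ samples and output $\mathrm{orth}(NU)$.

**Theorem 3.1 (Upper bounds).** *Assume $\varepsilon\le c$ and $b(k+\omega)\le cp$. In each case below there is an $(S,r)$-algorithm such that, under every reactive drift, $d(\hat U,A_T)\le C\varepsilon$ with probability at least $0.9$.*

- *(a) Memory: $r=0$, $\ S\ge Cp\bar K\omega$ and $T\ge C\omega/\rho$.*
- *(b) Time: $r=0$, $\ S\ge Cpk\omega$ and $T\ge e^{C\bar K}$.*
- *(c) Secrecy: $2^rm\ge Ck\bar K$, $\ S\ge Cpm\omega^2$ and $T\ge C\omega^2/\rho$, for some integer $m\in[2k,p]$.*

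**Proof sketch.** Once the overlap with the signal exceeds $\theta_0$, the search amplifies it faster than any drift can reduce it. In (a), $L$ seeds supply this overlap. In (b), the algorithm waits for exceptionally informative single seeds. In (c), it stores only $m$ secret linear combinations of the $L$ seeds, and no drift can spoil these for more than a small fraction of the keys. The full proof is in Appendix A.8.

The following lemmas use the assumptions of Theorem 3.1. A vector $v$ is **$\theta$-aligned** at time $s$ if $|P_sv|\ge\theta|v|$, and a subspace is $\theta$-aligned if all its vectors are. An event concerning the samples after time $s$ is **likely** if its conditional probability, given the past up to $s$, is at least $1-Ce^{-\lambda}$. Subspaces $\mathcal V$ are determined by that past.

**Lemma 3.1 (Spectral norm of noise).** *There is $\xi=CD^{-1/4}$ such that, for a long block, $\|P_{s+n}-P_s\|\le\xi$ and it is likely that $\|N-\Sigma_s/\beta\|+\rho\le\xi$.*

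**Lemma 3.2 (One iteration).** *Let $\mathcal V$ be $\theta$-aligned at time $s$, with $\theta\le1$ and $\lambda\le n\le\theta/\rho$. Put $\zeta=\beta^{-1}\sqrt{(\theta^{-2}+\beta)p/n}$. It is likely that, for all $v\in\mathcal V$ and all $\tilde N$ with $\|\tilde N-N\|\le\rho$,*
$$|P_s\tilde Nv|\ge\Big(1-\frac{2n\rho}\theta-C\zeta\sqrt{\frac{b\lambda}p}\Big)|P_sv|,\qquad|(I-P_s)\tilde Nv|\le C\Big(\zeta+\frac{n\rho}\theta\Big)|P_sv|.$$

**Lemma 3.3 (Seeds).** *The following hold, also if the matrix of seeds is rounded with error at most $1$ in norm.*

*(a) Let $X_0=[x_{s+1},\dots,x_{s+L}]$. It is likely that there is a $k$-dimensional subspace $\mathcal G\subset\mathbb R^L$ on which $|X_0y|\ge|y|$, and such that $X_0\mathcal G$ is $\theta_0$-aligned at time $s+L$.*

*(b) Let $\mathcal V$ be $1/20$-aligned at time $s$, of dimension $j<k$. There is an event, called lucky, of conditional probability at least $e^{-\ell}$. On its intersection with a likely event, $\mathcal V+\mathbb Rx_{s+1}$ has dimension $j+1$ and is $\theta_0$-aligned at time $s+1$.*

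The next lemma is a numerically stable version of the rank extractors of Gabizon and Raz (2008).

**Lemma 3.4 (Keys).** *If $2k\le m\le p$ and $2^rm>320kL$, there are matrices $\Phi_\kappa\in\mathbb R^{L\times m}$ with $\|\Phi_\kappa\|\le p$ and the following property. For every $B\in\mathbb R^{k\times L}$ with orthonormal rows, $s_k(B\Phi_\kappa)\ge p^{-6}$ for at least $95\%$ of the keys $\kappa$.*

**Corollary 3.1 (The trade-off).** *Under the assumptions of Theorem 3.1, let $K\ge k+\omega$, $\ S\ge Cpk\omega^2$ and $T\ge C\omega^2/\rho$.*

1. *If $2^rS/p+\log T\le cK$, then every $(S,r)$-algorithm has error at least $1/2$, with probability at least $0.9$, under some reactive drift.*
2. *If $\max\{1,2^r/k\}\,S/(p\omega^2)+\log T\ge CK$, then some $(S,r)$-algorithm has error $O(\varepsilon)$, with probability at least $0.9$, under every reactive drift.*

## 4 Conclusion and Future Work

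Under the assumptions of Theorem 3.1, reactive drift leaves the statistical rate unchanged but raises the resources needed to find the signal. Take fixed $k$, $\delta\asymp\sigma^2$ and a sufficiently long polynomial horizon. With at least near-linear memory and $2^rS\le p^2$, the largest tolerable value of $\gamma/\delta$ is $\sqrt{2^rS}/p^2$ up to logarithms. It ranges from $p^{-3/2}$ to $p^{-1}$, the value for drift fixed in advance.

For growing $k$, our bounds on the key length differ by $\log_2k+O(\log\omega)$ bits, and closing this gap is open. The drift in Theorem 2.1 is not computationally efficient, and we do not know whether an efficient one exists.

## A Appendix

### A.1 Preliminary Results

**Lemma A.1** (Lévy and Gromov–Milman; see Milman and Schechtman, 1986). *There is $c_0>0$ with the following property for $q\ge3$. On $\mathbb S^{q-1}$ with geodesic distance, and on $SO(q)$ with Frobenius distance, the points at distance at least $s$ from a set of uniform measure at least $1/2$ have measure at most $2e^{-c_0qs^2}$.*

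Consequently, if a set has measure above $2e^{-c_0qs^2}$, its $s$-neighbourhood has measure at least $1/2$, and its $2s$-neighbourhood has measure at least $1-2e^{-c_0qs^2}$. This fact and the lemma for hemispheres give P1.

**Lemma A.2** (Strassen, 1965). *Let $\nu,\mu$ be probability measures on a compact metric space, with $\nu(B)\le\mu(B^\eta)+\alpha$ for all closed $B$. Then they have a coupling under which the distance exceeds $\eta$ with probability at most $\alpha$.*

**Lemma A.3** (Davidson and Szarek, 2001). *Let $W$ be a $q\times n$ standard Gaussian matrix. Each of the bounds $\|W\|\le\sqrt n+\sqrt q+s$ and $\lambda_{\min}(WW^\top)\ge(\sqrt n-\sqrt q-s)_+^2$ fails with probability at most $e^{-s^2/2}$.*

We also use a Gaussian integral. Let $\varphi_0,\varphi_1$ be centered Gaussian densities whose precision matrices $\Lambda_0,\Lambda_1$ have equal determinants. Let $\tau_i$ be the eigenvalues of $\Lambda_1^{-1}\Lambda_0$. If $a>0$ and $a(\tau_i-1)<1$ for all $i$, then
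$$\int\varphi_1^{1+a}\varphi_0^{-a}=\prod_i\big(1-a(\tau_i-1)\big)^{-1/2}.\tag{2}$$

**Lemma A.4.** *Let $(f_t,g_t)_{t\le n}$ be adapted. Given the past, let each pair be centered and jointly Gaussian, with the covariances of $f_t$ and $g_t$ of norm at most $a^2$ and $a'^2$. Let $\lambda\ge1$ be arbitrary.*

*(a) If the conditional covariances of the $f_t$ have rank at most $d_1$, then $\|[f_1,\dots,f_n]\|\le Ca\sqrt{n+d_1+\lambda}$ with probability at least $1-e^{-\lambda}$.*

*(b) If $f_t\in\mathbb R^{d_1}$, $g_t\in\mathbb R^{d_2}$ and $d_2\le\lambda\le n$, then with probability at least $1-2e^{-\lambda}$,*
$$\Big\|\frac1n\sum_t\big(f_tg_t^\top-\mathbb E_{t-1}f_tg_t^\top\big)\Big\|\le Caa'\sqrt{(d_1+\lambda)/n}.$$

*Proof.* Take $a=a'=1$.

(a) Let $f$ be a centered Gaussian vector whose covariance has rank at most $d_1$ and norm at most $\nu<\tau$. Integrating in an eigenbasis gives
$$\mathbb Ee^{|y+f|^2/(2\tau)}\le\Big(\frac\tau{\tau-\nu}\Big)^{d_1/2}e^{|y|^2/(2(\tau-\nu))}.$$
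Fix a unit vector $\alpha\in\mathbb R^n$. Apply this bound for $t=n,\dots,1$ with $\nu=\alpha_t^2$, starting at $\tau=2$. The factors telescope, so $\mathbb E\exp(|\sum_t\alpha_tf_t|^2/4)\le2^{d_1/2}$. Markov's inequality and a $1/2$-net of size $5^n$ give (a).

(b) For fixed unit vectors $y,y'$, the products $\langle y,f_t\rangle\langle y',g_t\rangle$ are conditionally subexponential with bounded norm. If $d_1\le n$, apply the martingale Bernstein inequality on $1/4$-nets, which have at most $9^{d_1+d_2}$ pairs. If $d_1>n$, part (a) gives $\|\sum_tf_tg_t^\top\|\le C\sqrt{d_1n}$, and each conditional mean has norm at most $1$. $\square$

### A.2 Proof of Lemma 2.1

Here $n$ denotes the actual number of columns, so $n\le q/(625\beta^2)$. By Bayes' rule,
$$\pi_X(du)\propto e^{\frac q2u^\top Hu}\mu(du),\qquad H=\frac\beta{bq}XX^\top.$$
Call $X$ *regular* if $\lambda_{\max}(H)-\lambda_{\min}(H)\le1-\frac1{2b}$. Equivalently, the spectrum of $XX^\top$ has width at most $q+q/(2\beta)$.

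**Step 1: $X$ is regular with probability at least $1-3e^{-h}$.** Write $X=(I+\beta vv^\top)^{1/2}W$ with $W$ standard Gaussian. Then
$$\lambda_{\max}(XX^\top)\le\|W\|^2+\beta|W^\top v|^2,\qquad\lambda_{\min}(XX^\top)\ge\lambda_{\min}(WW^\top).$$
Put $s=\sqrt q/(25b)$ and $R=\sqrt q+s$. By P3, the bounds of Lemma A.3 and the Gaussian bound $|W^\top v|\le\sqrt n+s$ all hold except with probability $3e^{-h}$. The width is then at most
$$(\sqrt n+R)^2-(\sqrt n-R)_+^2+\beta(\sqrt n+s)^2\le R^2+4R\sqrt n+\beta(\sqrt n+s)^2.$$
The right side is at most $q+(\frac3{25}+\frac8{25}+\frac4{625})q/\beta<q+q/(2\beta)$.

**Step 2: a Gaussian envelope.** We use the angular Gaussian envelope of Kent, Ganeiber and Mardia (2018). For regular $X$, let $\Lambda$ be the unique positive definite matrix such that $\Lambda+H$ is a multiple of $I$ and $\operatorname{tr}\Lambda^{-1}=q$. Then $\lambda_{\min}(\Lambda)\le1\le\lambda_{\max}(\Lambda)$, so regularity gives
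$$\tfrac1{2b}I\preceq\Lambda\preceq2I.\tag{3}$$
Moreover $\operatorname{tr}\Lambda^{-2}\le16q$. For $\beta\le1$ this follows from (3). For $\beta>1$, all but at most $n$ eigenvalues of $\Lambda$ equal the largest one, so $\operatorname{tr}\Lambda^{-2}\le q+4b^2n\le16q$.

Let $\alpha_\Lambda$ be the law of $y/|y|$ for $y\sim\mathcal N(0,\Lambda^{-1})$. Its density with respect to $\mu$ is proportional to $\chi^{-q/2}$, where $\chi=u^\top\Lambda u$. Hence
$$\frac{d\pi_X}{d\alpha_\Lambda}=\frac F{\int F\,d\alpha_\Lambda},\qquad F=e^{-\frac q2(\chi-1-\log\chi)}\le1.$$
Under $\alpha_\Lambda$ we have $\chi=y^\top\Lambda y/|y|^2$. The numerator and denominator have mean $q$ and variances at most $2q$ and $32q$. By Chebyshev's inequality, both lie within $12\sqrt q$ of $q$ with probability at least $1/2$. On that event $|\chi-1|\le C/\sqrt q$ and $F\ge c$. Therefore $\pi_X\le C\alpha_\Lambda$.

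**Step 3: stability under rotation.** Let $a=1/(8b)$. For $O,O'\in SO(q)$, put $\Lambda_1=O\Lambda O^\top$ and $\Lambda_0=O'\Lambda O'^\top$. We claim that every Borel set $B$ satisfies
$$\alpha_{\Lambda_1}(B)^{1+a}\le\alpha_{\Lambda_0}(B)^a\exp\big(2\|O-O'\|_F^2\big).\tag{4}$$
By (3), the eigenvalues $\tau_i$ in (2) lie in $(0,4b]$, so $|a(\tau_i-1)|\le1/2$. Also by (3),
$$\Delta:=\sum_i\frac{(\tau_i-1)^2}{\tau_i}=\operatorname{tr}\big[(\Lambda_0-\Lambda_1)(\Lambda_1^{-1}-\Lambda_0^{-1})\big]\le16b\|O-O'\|_F^2.$$
Since $\prod_i\tau_i=1$, the AM–GM inequality gives $\sum_i(1/\tau_i-1)\ge0$, and thus $\sum_i(\tau_i-1)\le\Delta$. In addition, $\sum_i(\tau_i-1)^2\le4b\Delta$.

Now use $-\log(1-x)\le x+x^2$ for $|x|\le1/2$. The logarithm of (2) is at most $\frac12(a+4ba^2)\Delta\le2\|O-O'\|_F^2$. Hölder's inequality on the cone over $B$ gives (4).

**Step 4: the union bound.** The law of $X$ is rotation invariant, so we may replace $X$ by $OX$ with $O$ independent and uniform on $SO(q)$. This preserves regularity and replaces $\Lambda$ by $O\Lambda O^\top$.

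Fix a regular $X$ and a small set $B$, and put $\psi(O)=\alpha_{O\Lambda O^\top}(B)$. Its mean is $\mu(B)$, so the set $\{\psi\le2e^{-32bh}\}$ has measure at least $1/2$. By Lemma A.1, $O$ is at distance less than $\sqrt h$ from this set except with probability $2e^{-c_0qh}$. In that case (4) gives
$$\psi(O)^2\le\psi(O)^{1+a}\le2e^{-4h}e^{2h}.$$
A union bound over $\mathcal B$, together with Steps 1 and 2, yields
$$\mathbb E\max_{B\in\mathcal B}\pi_X(B)\le3e^{-h}+2e^{-c_0qh/2}+Ce^{-h}\le Ce^{-h},$$
since $q$ is large. $\square$

### A.3 Proof of Lemma 2.2

The matrix $(I+\beta uu^\top)(I+\beta vv^\top)^{-1}$ has determinant $1$ and is the identity on $\{u,v\}^\perp$. Its trace is $q+x$, where
$$x=\beta^2(1-\langle u,v\rangle^2)/b\le\beta^2\eta^2/b\le1/4.$$
Its two remaining eigenvalues are therefore $\tau$ and $1/\tau$, with $\tau+1/\tau=2+x$, and both are below $2$. By (2) with $a=1$, the integral equals $[(2-\tau)(2-1/\tau)]^{-1/2}=(1-2x)^{-1/2}\le e^{2x}$. $\square$

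### A.4 Proof of Lemma 3.1

We first record some facts used in all the remaining proofs. Since $bK\le\varepsilon^6p$, the assumptions give $b(L+k+\lambda)\le p$, and $p$ is large. Also $p\rho/\beta^2=\sqrt{bK/p}=\varepsilon^3/b$. So for $\theta_0\le\theta\le1$,
$$n(\theta)\ge Dc_3^2\ell\ge\max\{L,\lambda\},\qquad\frac{n(\theta)\rho}\theta\le2D\Big(\frac{\sqrt{K/\ell}}{c_3}+\varepsilon^3\Big)\le\frac1D.\tag{5}$$
Write $P=P_s$. Within a block of length $n$, the vector
$$f_t=(I-P)A_tz_t\tag{6}$$
has conditional covariance of rank at most $k$ and norm at most $2\beta(n\rho)^2$.

Now let $n=n(1)\ge Dp/\beta$. By (5), $n\rho\le1/D$, which proves the claim about projectors.

If $\beta\le\sqrt D$, then $n\ge p$. Lemma A.4(b) for the pairs $(x_t,x_t)$, with $p$ in place of $\lambda$, gives
$$\|N-\Sigma_s/\beta\|\le n\rho+C(b/\beta)\sqrt{p/n}\le1/D+C\sqrt{b/D}\le CD^{-1/4}.$$

If $\beta>\sqrt D$, let $X$ be the matrix of the block's samples and write
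$$N-\frac{\Sigma_s}\beta=\Big(PNP-\frac{\Sigma_s}\beta\Big)+\frac{XX^\top-PXX^\top P}{n\beta}-\frac{I-P}\beta.$$
By Lemma A.4(b) in the range of $P$, the first term likely has norm at most $n\rho+C\sqrt{\lambda/n}\le CD^{-1/2}$. By Lemma A.4(a), it is likely that $\|PX\|\le C\sqrt{n\beta}$ and
$$\|(I-P)X\|\le C\sqrt{n+p}+Cn\rho\sqrt{n\beta}\le CD^{-1/4}\sqrt{n\beta}.$$
So the second term has norm at most $CD^{-1/4}$. The third has norm at most $D^{-1/2}$. $\square$

### A.5 Proof of Lemma 3.2

Choose a basis matrix $V$ of $\mathcal V$ such that $PV$ has orthonormal columns. It has at most $k$ columns, $\|V\|\le1/\theta$, and $\|P_tV\|\le2$ throughout the block. Hence $g_t=V^\top x_t$ has conditional covariance of norm at most $\theta^{-2}+8\beta$.

We have $\mathbb E_{t-1}P(x_tg_t^\top-V)=P\Sigma_tV$, which is within $\beta n\rho/\theta$ of $\Sigma_sV$. All singular values of $\Sigma_sV/\beta$ are at least $1$. Lemma A.4(b) for $(Px_t,g_t)$, in the range of $P$, bounds the fluctuation of $PNV$ by $C\zeta\sqrt{b\lambda/p}$. This proves the first inequality for $N$, with $n\rho/\theta$ in place of $2n\rho/\theta$.

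With $f_t$ as in (6),
$$(I-P)NV=\frac{I-P}{n\beta}\sum_t(w_tg_t^\top-V)+\frac1{n\beta}\sum_tf_tg_t^\top.$$
The first sum is centered, so the first term has norm at most $C\zeta$ by Lemma A.4(b). If $\beta\ge1$, Lemma A.4(a) applied to both factors bounds the second term by $Cn\rho\sqrt{(\theta^{-2}+\beta)/\beta}\le Cn\rho/\theta$. If $\beta<1$, use $\mathbb E_{t-1}f_tg_t^\top=(I-P)(\Sigma_t-\Sigma_s)V$ and Lemma A.4(b) to bound it by $n\rho/\theta+C\zeta$.

Finally, $|(\tilde N-N)v|\le(n\rho/\theta)|Pv|$ for $v\in\mathcal V$. $\square$

### A.6 Proof of Lemma 3.3

(a) By (5), $L\rho\le\theta_0$. By Lemma A.4, it is likely that
$$\tfrac1LPX_0X_0^\top P\succeq\big(b-\beta L\rho-Cb\sqrt{\lambda/L}\big)P\succeq\tfrac b2P,\qquad\|X_0\|\le C\sqrt p+C\sqrt{\beta L}\le C\sqrt p.$$
Let $\mathcal G$ be the row space of $PX_0$. On it, $|PX_0y|\ge\sqrt{bL/2}\,|y|$. So $X_0\mathcal G$ is $2\theta_0$-aligned at time $s$ for small $c_3$, and hence $\theta_0$-aligned at time $s+L$.

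(b) Choose a unit vector $e$ in the range of $P$ that is orthogonal to $P\mathcal V$, and hence to $\mathcal V$. The Gaussian variable $\langle e,x_{s+1}\rangle$ has conditional variance at least $b/2$. The lucky event $|\langle e,x_{s+1}\rangle|\ge\sqrt{b\ell/2}$ therefore has probability at least $e^{-\ell}$. It is likely that $|x_{s+1}|\le C\sqrt p$. On both events, $\hat x=x_{s+1}/|x_{s+1}|$ satisfies $|\langle e,\hat x\rangle|\ge100\theta_0$ for small $c_3$. In particular $\hat x\notin\mathcal V$.

Let $y=v+\alpha\hat x$ be a unit vector with $v\in\mathcal V$. If $|\alpha|\ge1/50$, then $|Py|\ge|\langle e,y\rangle|\ge2\theta_0$. Otherwise $|Py|\ge\frac{49}{50}\cdot\frac1{20}-\frac1{50}\ge2\theta_0$. One step of drift costs at most $\rho\le\theta_0$.

Since $b\ell$ is large, a rounding error of norm at most $1$ changes these estimates by at most a factor of $2$, which $c_3$ absorbs. $\square$

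### A.7 Proof of Lemma 3.4

Let $R=2^r$ and $\tau=p^{-6}$. Draw all entries independently and uniformly from $[-1,1]$, so that $\|\Phi_\kappa\|\le p$. For a unit vector $y$, the coordinates of $\Phi_\kappa^\top y$ are independent, with densities at most $\sqrt p/2$. Thus
$$\mathbb P(|\Phi_\kappa^\top y|<3\tau)\le(3\tau\sqrt p)^m\le p^{-5m}.$$
The sphere $\mathbb S^{k-1}$ has a $(\tau/p)$-net with at most $p^{8k}$ points. So for fixed $B$,
$$\mathbb P(s_k(B\Phi_\kappa)<2\tau)\le p^{8k-5m}\le p^{-m}.$$
The matrices $B$ have a $(\tau/p)$-net in spectral norm with at most $p^{8kL}$ points. If the conclusion fails, some net point has $s_k(B\Phi_\kappa)<2\tau$ for at least $R/20$ keys. As $p$ is large, this has probability at most $p^{8kL}2^Rp^{-mR/20}\le p^{8kL-mR/40}<1$. $\square$

### A.8 Proof of Theorem 3.1

**Step 1: finite precision.** Every block has length at most $1/\rho$. Also $b\le p$ and $1/\beta\le1/\rho$. By Lemma A.4(a), it is likely that the seeds and all partial sums defining $N$ have norm at most $Cp^2/\rho$.

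Store the seeds and the partial sums of $NQ$ on a grid of spacing $\rho^2/p$, clipped at magnitude $Cp^2/\rho$. This takes $O(\omega)$ bits per entry. The computed product is $\tilde NQ$ with $\|\tilde N-N\|\le\rho$. Orthonormal bases are recomputed when needed, so at most four rounded matrices are stored at a time. Algorithm 1 therefore uses $O(p(k+m)\omega)$ bits.

**Step 2: the three operations.** We work on the likely events of Lemmas 3.1 and 3.2.

*Search.* For $n=n(\theta)$, Lemma 3.2 has $\zeta\le1/(\theta\sqrt D)$ and $\zeta\sqrt{b\lambda/p}\le2/(c_3\sqrt D)$. With (5), every $v\in\mathcal V$ satisfies
$$|P\tilde Nv|\ge\tfrac12|Pv|,\qquad|(I-P)\tilde Nv|\le\tfrac1{16\theta}|Pv|.\tag{7}$$
As $\theta\le1/16$, the subspace $\tilde N\mathcal V$ is $4\theta$-aligned at the start of the block and $2\theta$-aligned at its end. It has the same dimension as $\mathcal V$. So in $O(\log p)$ blocks, the search maps a $\theta_0$-aligned subspace to a $1/16$-aligned one of equal dimension.

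*Compress.* Suppose the span of $Q$ contains a $1/17$-aligned subspace $\mathcal V$. We use the symmetric part of $Q^\top\tilde NQ$, whose $(k+1)$-th eigenvalue is at most $\xi$. Every unit vector $y$ in the span of $Q$ that is orthogonal to the new $U$ therefore satisfies $|Py|^2\le y^\top\Sigma_sy/\beta\le2\xi$. For $v\in\mathcal V$,
$$|P_{s+n}UU^\top v|\ge(1/17-\sqrt{2\xi}-\xi)|v|\ge|v|/20.$$
So $UU^\top\mathcal V$ is $1/20$-aligned at the end of the block and has the dimension of $\mathcal V$.

*Finish.* Suppose the span of $U$ is $1/20$-aligned. For $n=\lceil\varepsilon/\rho\rceil$ we have $n\ge p/b\ge\lambda$, $\ n\rho\le2\varepsilon$ and $\zeta\le20\varepsilon$. Lemma 3.2 and $\|P_T-P_s\|\le2\varepsilon$ give $d(\hat U,A_T)\le C\varepsilon$.

**Step 3: parts (a) and (b).** For (a), take $m=L$ and $E=1$. Lemma 3.3(a) and Step 2 prove the claim, using $O(\log p)$ blocks and likely events.

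For (b), take $m=1$ and $E=k\lceil e^{2\ell}\rceil$. There are at most $e^{3\ell}$ blocks, so at most $e^{4\ell}$ samples are read. All the likely events hold except with probability $Ce^{3\ell-\lambda}=Ce^{-\ell}$.

Follow a $1/20$-aligned subspace of the span of $U$, starting from $\{0\}$. By Step 2, every epoch preserves its dimension. By Lemma 3.3(b), a lucky epoch increases the dimension if it is below $k$. Split the epochs into $k$ groups of $\lceil e^{2\ell}\rceil$. The probability that some group passes with dimension below $k$ and no lucky epoch is at most $k\exp(-e^\ell)$. Otherwise the dimension reaches $k$ before the finish.

**Step 4: part (c).** Build the matrices of Lemma 3.4 into the algorithm; they are public. Read $L$ seeds $X_0$, then the search blocks, then $J=\lceil C_3\omega^2\rceil$ long blocks. Let $Z_0$ be the result of multiplying $X_0$ by the search matrices in turn. Let $\Psi$ be the product of the $J$ long-block matrices, and put $Z=\Psi Z_0$.

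The algorithm accumulates $X_0\Phi_\kappa$ and multiplies it by each block matrix, without normalizing. It thus computes $Z\Phi_\kappa$ while storing only $p\times m$ matrices. It then sets $Q=\mathrm{orth}(Z\Phi_\kappa)$, compresses and finishes. The matrix $Z$ is independent of the key, because the samples are.

The $O(\omega^2)$ likely events involved all hold with probability at least $0.95$, and we work on them. Step 1 gives $\|Z_0\|\le e^{C\omega^2}$. By Lemma 3.3(a) and (7), $Z_0\mathcal G$ is $1/16$-aligned and $|Z_0y|\ge e^{-C\omega^2}|y|$ on $\mathcal G$. These constants do not depend on $C_3$.

We now separate growing and decaying directions, following the idea of Bienstock, Shukla and Yun (2019). By Lemma 3.1, for a long block and any vector $y$,
$$|P_{s+n}Ny|\ge|P_sy|-3\xi|y|,\qquad|(I-P_{s+n})Ny|\le3\xi|y|.$$
Take $D$ so large that $3\xi\le1/128$. If $y$ is $1/16$-aligned at the start of the block, then $Ny$ is $1/16$-aligned at its end and $|Ny|\ge|y|/32$. If $Ny$ is not $1/16$-aligned at the end, then $|Ny|\le|y|/64$.

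The first statement gives $s_k(Z)\ge32^{-J}e^{-C\omega^2}$. It also shows that if $\Psi y$ is not aligned, no earlier iterate is. The second statement then gives
$$|\Psi y|>64^{-J}|y|\quad\Longrightarrow\quad\Psi y\text{ is }1/16\text{-aligned}.\tag{8}$$

Let the rows of $B$ be the top $k$ right singular vectors of $Z$. Since $B$ is independent of the key, Lemma 3.4 gives $s_k(B\Phi_\kappa)\ge p^{-6}$ with probability at least $0.95$. In that case there is a $k$-dimensional subspace of $\mathbb R^m$ whose nonzero vectors satisfy
$$|Z\Phi_\kappa y|\ge p^{-6}32^{-J}e^{-C\omega^2}|y|>64^{-J}|Z_0\Phi_\kappa y|,$$
provided $C_3$ is large. By (8), the image of this subspace under $Z\Phi_\kappa$ is $1/16$-aligned.

Each long-block matrix has norm at most $3$, so all products of consecutive block matrices have norm $e^{O(\omega^2)}$. The lower bound just displayed is $e^{-O(\omega^2)}|y|$. Hence $O(\omega^2)$ bits per entry keep the computed image $k$-dimensional and $1/17$-aligned. Step 2 completes the proof. $\square$

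### A.9 Proof of Corollary 3.1

Part 1 follows from Theorem 2.1, since $K\ge\log p$ is large and $\log T\le cK$.

For part 2, note that $\bar K\le2K$. If $\log T\ge CK/2$, apply Theorem 3.1(b). If $S$ meets the requirement of Theorem 3.1(a), apply that part. In the remaining case $2^rS/(kp\omega^2)\ge CK/2$. Let $m$ be the largest integer allowed by the memory condition of Theorem 3.1(c). Then $m\ge2k$ by the assumption on $S$, and $m\le p$ because part (a) does not apply. With the constant in the corollary large enough, $2^rm$ meets the key condition, and Theorem 3.1(c) applies. $\square$
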